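\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Inv}{\operatorname{Inv}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Oracle Causal Inference with Noisy and Missing Covariates via Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matrix factorization turns noisy, incomplete covariates into estimated confounders. We ask when such preprocessing can be valid for all downstream causal methods at once, meaning that its entire output is close in total variation to a sample with observed confounders. Suppose there are $N$ subjects and $N^\gamma$ observed covariates per subject. Preprocessing that ignores the outcomes fails for $\gamma<1/2$. We break this barrier by deleting a vanishing fraction of the subjects, using a randomized rule that consults their outcomes. If the latent density has dimension $d$ and smoothness $s>2$ with $s\ge d/2$, every $\gamma>1/s$ suffices, and no method succeeds for $\gamma<1/s$. We also determine the optimal exponent for a range of polynomially small deletion fractions. Given informative factor scores, the rule needs no model for the link functions, the noise or the missingness. In the exponential family factor model with unknown loadings, it reproduces the confounders up to a linear map.
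\end{abstract}

\section{Introduction}

Methods for observational studies are usually analyzed as if the confounders were recorded exactly. Often they are not. A patient's frailty affects both the choice of therapy and survival, but a medical record contains only a long and incomplete list of indicators of frailty. Kallus, Mao and Udell \cite{kmu} proposed a modular remedy: factorize the covariate matrix, and pass the estimated confounders to whichever causal method the investigator prefers. They proved consistency when that method is linear regression, and reported good empirical results for matching and doubly robust estimation.

The appeal of this proposal is that one preprocessing step should serve every later analysis. The guarantee that expresses this is closeness in total variation between the preprocessed data set and an \emph{oracle sample}, in which the confounders are observed. Estimators, tests, bootstrap intervals and learned treatment rules then inherit their oracle distributions, with no separate analysis.

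Suppose each of $N$ subjects has about $m$ observed covariates. An estimated confounder has error variance of order $1/m$, and the whole sample detects this error when $m\ll\sqrt N$. A better factorization cannot help (Section 2.2). We show that the error can nevertheless be removed from the \emph{distribution} of the data by deleting $o(N)$ subjects. We call this pruning. No treatment or outcome is changed. Each retained subject is still measured with error, but the retained rows are jointly indistinguishable from independent error-free rows.

We prove three theorems. Assume the latent density has dimension $d$ and smoothness $s>2$, with $s\ge d/2$. First, deleting $N^{1-\kappa}$ subjects suffices when $m\ge N^\gamma$ and
\[
\gamma>\frac{1+\kappa(s-2)}{s}.
\]
The links and noise distributions may be unknown and differ across covariates, and missingness may depend on the confounders and on the missing value. The confounders are reproduced up to a one-to-one map, which preserves unconfoundedness. Second, in the exponential family model of \cite{kmu}, this map can be made linear. Third, the exponent is optimal among all methods for $\kappa\le d/(4s+2d)$. Letting $\kappa\downarrow0$ gives the dimension-free threshold $1/s$. The loss of subjects is unavoidable: for $m=N^\gamma$ with $1/s<\gamma<(d+4)/(4s+2d)$, one can produce $N-o(N)$ oracle rows but not $N$.

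{\bf Related work.} Estimated factors can be treated as observed in linear regression when there are many more than $\sqrt N$ covariates \cite{baing}. Root-$N$ inference for particular doubly robust estimators is also available with sufficiently many proxies \cite{as,feng,dhz}. Higher-order corrections use far fewer measurements \cite{bjw,bdpw}, and proximal methods use a fixed number \cite{miao}. These are constructed for a specified estimand, and need a known likelihood or completeness conditions, respectively. Plausible values \cite{mislevy} and moment reconstruction \cite{freedman} use outcomes to replace mismeasured covariates, relying on an imputation model or matching finitely many moments. Liang \cite{liang} matches the distribution of one observation to sixth order in a known additive noise level. Our guarantee concerns the joint law of the whole sample under an unknown measurement mechanism.

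The criterion is Le Cam's deficiency \cite{lecam}. The closest algorithmic ideas are sampling correctors \cite{cgr} and rejection sampling reductions between known models \cite{lbp}. Pruning is familiar from matching \cite{ho}, where it ignores outcomes. We borrow the use of unbiased estimates as acceptance probabilities from Bernoulli factories \cite{ko,lkpr}, instrumenting by repeated measurements from \cite{hnip}, and Taylor expansions in independent estimates from \cite{kl}. Our lower bound counts correctly guessed signs, as in the theory of sample amplification \cite{aghsv}.

{\bf Notation.} $B_R$ is the centered Euclidean ball of radius $R$. $C^s$ is the H\"older space with $\lceil s\rceil-1$ derivatives. For matrices, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_\star$ and $\|\cdot\|_{\max}$ are the spectral, Frobenius, nuclear and entrywise maximum norms. $P^n$ is a product measure. We write $x\lesssim y$ for $|x|\le N^{o(1)}y$, and $x\asymp y$ for equality up to constant factors. A quantity is \emph{negligible} if it is $O(N^{-c})$ for every $c$. The parameters $r,d,s,\gamma,\kappa$ and the constants in the assumptions are fixed as $N\to\infty$.

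\section{Causal inference with pruned factor scores}

We first describe the model. We then explain why preprocessing must look at the outcomes, and give the procedure.

\subsection{Problem formulation}

The subjects are $N$ independent copies of $(U,Y,T,X)$. The confounder $U\in\R^r$ is unobserved. The treatment $T$ takes finitely many values, and the outcome $Y$ lies in $\R^{d-r}$. Discrete outcomes can be included in $T$, and error-free covariates in $T$ or $Y$. The covariates are $X\in\R^p$, with missing entries recorded as zero. A known number $\pi\in(0,1]$ gives the order of the fraction observed, and $m=\pi p$. Both $p$ and $\pi$ may depend on $N$.

Let $P$ be the law of $(U,Y,T)$ and $P_\Psi$ the law of $(\Psi(U),Y,T)$. If treatment is unconfounded given $U$ and $\Psi$ is one-to-one, it is unconfounded given $\Psi(U)$, and adjustment for either identifies the same effects. Our goal is to output $n$ rows whose joint law is close to $P_\Psi^n$.

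\begin{assumption}[Smooth Latent Distribution]\label{a:f}
$P$ has a positive density $f(u,y,t)$. For some $s>2$ and $L\ge1$, all $t$ and all $R\ge1$,
\[
\prob(|(U,Y)|>R)\le Le^{-R^2/L},\qquad \|\log f(\cdot,\cdot,t)\|_{C^s(B_R)}\le Le^{LR}.
\]
\end{assumption}

\begin{assumption}[Independent Measurements]\label{a:x}
Given $(U,Y,T)$, the entries $X_1,\dots,X_p$ are independent, with laws depending only on $U$. For all integers $k,l\ge1$ there is a constant $L_{kl}$ such that
\[
\expect[X_j^k\mid U=u]=\pi\mu_{jk}(u),\qquad \|\mu_{jk}\|_{C^l(B_R)}\le L_{kl}e^{L_{kl}R}\quad(R\ge1).
\]
\end{assumption}

The functions $\mu_{jk}$ are unknown. Matrix factorization enters only by supplying weights for a factor score.

\begin{assumption}[Informative Weights]\label{a:w}
We are given nonrandom $w_1,\dots,w_p\in\R^r$ with $\max_j|w_j|\lesssim1$. For each fixed $C$, the map $\bar\Psi=p^{-1}\sum_jw_j\mu_{j1}$ satisfies $|u-u'|\lesssim|\bar\Psi(u)-\bar\Psi(u')|$ uniformly on $B_{C\sqrt{\log N}}$.
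\end{assumption}

Weights learned from separate subjects are covered by conditioning. Theorem \ref{t:ef} constructs such weights.

\subsection{The limit of outcome-blind preprocessing}

Our impossibility results hold in a \emph{benchmark model} that is fully known to the investigator. Each covariate is observed independently with probability $\pi$. When observed, the $j$th equals $U_k$ plus standard Gaussian noise, where $k\equiv j\pmod r$. Treatment is binary.

\begin{proposition}\label{p:blind}
In the benchmark model let $U\sim\mathcal N(0,I)$, $T\sim\operatorname{Bernoulli}(1/2)$ and $\epsilon\sim\mathcal N(0,1)$ be independent, and let $Y=U_1+\tau T+\epsilon$. Suppose a method selects $n$ subjects and estimates their confounders from the covariates and treatments alone, after which their outcomes are attached. If $m\le N^\gamma$ with $\gamma>0$ and $n/N^{2\gamma}\to\infty$, the total variation distance between its output and $P^n$ tends to one.
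\end{proposition}

Thus no factorization of $X$, even followed by matching or trimming, yields $N-o(N)$ oracle rows when $\gamma<1/2$.

\subsection{Pruning as preprocessing}

Let $g$ be the density of a row containing a noisy score, and $F$ the density of the corresponding oracle row. We would like to keep a row at $x$ with probability proportional to $F(x)/g(x)$. Estimating this ratio once would give all rows a shared error. Instead we use a separate, nearly unbiased estimate for each decision, since a coin with a random success probability behaves exactly like a coin with the mean probability. Each estimate consumes a few other subjects. It is so close to one that we need to compute it for only a small fraction of the rows.

Fix $\kappa\in(0,1/2)$ and define
\begin{equation}\label{e:gamma}
\beta=\min\Big\{\frac{1-2\kappa}{2s},\frac{1-\kappa}{d}\Big\},\qquad \gamma_\kappa=\frac12-(s-2)\beta .
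\end{equation}
When $s\ge d/2$, this gives $\gamma_\kappa=(1+\kappa(s-2))/s$. For $\gamma>\gamma_\kappa$, choose $\delta>0$ with $10\delta\le\gamma-\gamma_\kappa$ and $(d+10)\delta\le\min(\beta,\kappa)$. Put
\[
\sigma=N^{\delta-\gamma/2},\quad a=N^{-\kappa-\delta},\quad K=\lceil4/\delta\rceil,\quad n=\lceil N-N^{1-\kappa}\rceil .
\]
Let $h\asymp N^{-\beta}$ and $\ell\asymp N^{-\delta}$ be powers of two.

{\bf Scores.} Assign the covariates independently and uniformly to $K+2$ blocks, labeled $0,1,\dots,K,*$. For each subject compute
\[
S_b=\frac{K+2}{m}\sum_{j\in\text{block }b}w_jX_j .
\]
To $S_1$ and $S_*$ add independent jitter with density $J_\sigma=\sigma^{-r}J(\cdot/\sigma)$, where $J$ is a fixed symmetric $C^\infty$ density supported in $B_1$. Write $\Psi_b(u)=\expect[S_b\mid U=u]$ and $Z_b=(S_b,Y,T)$. The output rows will be values of $Z_1$. Block $*$ is used only in Theorem \ref{t:ef}.

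{\bf Helpers.} A \emph{cube} is a dyadic cube in $\R^d$ together with a value of $T$. For each dyadic $\rho\in[h,\ell]$, reserve a separate pool of $n_0$ subjects, with $n_0$ as large as possible subject to a total of $N^{1-\kappa}/4$. The \emph{helpers} of a cube $Q$ of side $\rho$ are the members of pool $\rho$ with $Z_1\in Q$. Call $Q$ \emph{usable} if it has at least $(\log N)^2$ helpers. Subjects outside the pools are \emph{candidates}.

Let $v\in[-1/2,1/2]^d$ be the rescaled coordinates of $Q$, and $\phi$ the vector of monomials in $v$ of degree at most $K$. Fix a nonzero $C^\infty$ function $\chi\ge0$ supported in $[-1/4,1/4]^d$. Set $\psi=\chi\cdot(\int\chi\phi\phi^\top dv)^{-1}\phi$, with $\psi=0$ at other values of $T$. Then $|Q|^{-1}\int\psi\phi^\top=I$. For $x\in Q$ put $k_x(\cdot)=\phi(x)^\top\psi(\cdot)$.

{\bf Audit.} If $H$ is a scalar or square-matrix statistic of one subject, evaluate it on $K$ unused helpers of $Q$ and set
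\[
\Inv(H)=\sum_{l=0}^K\prod_{i=1}^l(I-H^{(i)}).
\]
This estimates the inverse of the mean of $H$. An audit at $x\in Q$ has three steps and consumes $K^2+K$ helpers.
\begin{enumerate}
\item For $b=2,\dots,K$, compute $\hat\Theta_b=\Inv(\psi(Z_0)\phi(Z_b)^\top)\cdot\psi(Z_0)(S_1-S_b)^\top$, evaluating the last factor on a further unused helper.
\item On one more helper, set $\tilde S_1=S_1$ and $\tilde S_b=S_b+\hat\Theta_b^\top\phi(Z_b)$ for $b\ge2$. For a smooth function $k$ define
\[
\mathcal Tk=\sum_{l=0}^K\frac1{l!}\nabla^lk(Z_0)[\tilde S_1-S_0,\dots,\tilde S_l-S_0],
\]
where $\nabla$ acts on the first $r$ coordinates.
\item Return $\hat\Delta(x)=\Inv(k_x(Z_1))\cdot\{\mathcal Tk_x-k_x(Z_1)\}$. The term in braces uses the helper of step 2.
\end{enumerate}
Step 1 gives the blocks a common conditional mean. Step 2 uses them to evaluate a function at that unobserved mean with almost no bias. Step 3 estimates $F(x)/g(x)-1$.

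{\bf Pruning.} Keep each candidate outright with probability $1-a$. Otherwise, audit it at $x=Z_1$ in the smallest usable cube containing $x$, and keep it with probability
\begin{equation}\label{e:keep}
\frac12+\frac{2-a}{2a}\hat\Delta(x),\quad\text{clipped to }[0,1].
\end{equation}
Take $\hat\Delta=0$ if there is no such cube or its helpers have run out. Output the first $n$ rows kept, or arbitrary rows if there are too few.

\section{Theoretical guarantee}

We first treat general measurement mechanisms, then specialize to exponential family matrix completion, and finally show optimality. Appendix A contains the proofs.

\begin{theorem}\label{t:main}
Suppose Assumptions \ref{a:f}--\ref{a:w} hold and $m\ge N^\gamma$ with $\gamma>\gamma_\kappa$. With probability $1-o(1)$ over the assignment of covariates to blocks, there is a one-to-one map $\Psi$ such that, conditionally on that assignment,
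\[
\TV\big(\text{law of the $n$ output rows},\ P_\Psi^n\big)\le N^{-\delta}.
\]
The map $\Psi$ equals the smooth map $\Psi_1$ on a ball that contains $U$ with probability at least $1-N^{-4}$.
\end{theorem}

Since $\gamma_\kappa<1/2$, pruning passes the barrier of Proposition \ref{p:blind} for every $s>2$ in every dimension. If $\expect[X_j\mid U]$ is linear in $U$, then $\Psi_1$ is linear, whatever the noise distribution. With unknown nonlinear links, $U$ is defined only up to reparametrization. Known links let us remove the nonlinearity, as the next result shows for the measurement model of \cite{kmu}.

\begin{assumption}[Exponential Family Factor Model]\label{a:ef}
We have $p\le N$, and each entry is observed with probability $\pi$, independently of everything else. Given $(U,Y,T)$, the underlying entries are independent. The $j$th follows a natural exponential family with parameter $U^\top V_j$ and known log-partition function $G_j$. For all $z\in\R$ and $k\ge1$,
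\[
G_j''(z)\ge e^{-L|z|}/L,\qquad |G_j^{(k)}(z)|\le L_ke^{L_k|z|}.
\]
The unknown loadings satisfy $|V_j|\le L$ and $p^{-1}\sum_jV_jV_j^\top\succeq I/L$.
\end{assumption}

This allows any mixture of Gaussian, Bernoulli, binomial and Poisson columns. It implies Assumption \ref{a:x}, because moments are polynomials in the derivatives of $G_j$.

\begin{theorem}\label{t:ef}
Suppose Assumptions \ref{a:f} and \ref{a:ef} hold and $m\ge N^\gamma$ with $\gamma>\gamma_\kappa$. There is a procedure that retains $n=\lceil N-N^{1-\kappa}\rceil$ subjects and assigns them scores $\tilde U_i$ with the following property. With probability $1-o(1)$ over the block assignment and a discarded pilot sample, there is a nonsingular matrix $A$ such that the conditional law of the rows $(\tilde U_i,Y_i,T_i)$ is within $2N^{-\delta}$ in total variation of $n$ independent copies of $(AU,Y,T)$.
\end{theorem}

Applying an algorithm cannot increase total variation distance, so we obtain the following.

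\begin{corollary}\label{c:all}
Under the conditions of Theorem \ref{t:ef}, consider any method, possibly randomized, that is invariant to nonsingular linear transformations of the confounders. Its output on the preprocessed data is within $o(1)$ in total variation of its output on $n=N-o(N)$ oracle rows. The bound is uniform over all such methods.
\end{corollary}

The converse covers every randomized map from the data to $n$ rows, including maps that alter outcomes or invent subjects. In the benchmark model, $\Psi$ and $A$ can be computed and undone, so we may take $P^n$ as the target.

\begin{theorem}\label{t:lower}
In the benchmark model let $m\le N^\gamma$ with $\gamma>0$. Let $\mathcal R$ be the infimum over all methods of the worst-case total variation distance from $P^n$, where $P$ ranges over Assumption \ref{a:f} with $L$ sufficiently large.
\begin{enumerate}
\item[(a)] If $n\ge N^{s\gamma+c}$ for some $c>0$, then $\mathcal R\ge1/2-o(1)$.
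\item[(b)] If $s\ge d/2$, $0<\kappa\le d/(4s+2d)$, $\gamma<\gamma_\kappa$ and $n\ge N-N^{1-\kappa}$, then $\mathcal R\to1$.
\end{enumerate}
\end{theorem}

Part (b) matches Theorems \ref{t:main} and \ref{t:ef}. Taking $\kappa=d/(4s+2d)$ shows that $N$ oracle rows are unattainable for $\gamma<(d+4)/(4s+2d)$, an exponent strictly larger than $1/s$. Part (a), together with Theorem \ref{t:main} applied to a subsample, gives an exchange rate. For $s\ge d/2$ and $m=N^\gamma$, the largest oracle subsample that can be extracted has size $\min(N,m^s)$, up to arbitrarily small powers of $N$. Outcome-blind methods extract $O(m^2)$ rows.

\section{Examples}

\subsection{Linear outcomes and logistic treatment}

The synthetic design in \cite{kmu} has Gaussian confounders, a logistic propensity score and a Gaussian linear outcome with treatment effect $\tau$. It satisfies Assumption \ref{a:f} for every $s$. Under Assumption \ref{a:ef}, Corollary \ref{c:all} therefore applies when $m\ge N^\gamma$ for \emph{any} $\gamma>0$. For least squares, $\sqrt N(\hat\tau-\tau)$ has its oracle normal limit, and the ordinary $t$-interval has asymptotically exact coverage. The leading term of the error bound in \cite{kmu} is of order $m^{-1/2}$ up to logarithms. The same preprocessed data set also serves logistic propensity weighting and Mahalanobis matching.

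\subsection{A questionnaire with informative nonresponse}

Let $r=1$ and let the covariates be binary answers, independent given $U$. Each question may be skipped, independently across questions, with a probability that depends on $U$ and on the answer. The recorded entry is then Bernoulli with an unknown mean $\pi\mu_j(U)$. Suppose the $\mu_j$ satisfy the bounds of Assumption \ref{a:x} and their average has derivative at least $e^{-L|u|}/L$. Then $w_j=1$ satisfies Assumption \ref{a:w}. Theorem \ref{t:main} applies to counts of positive answers, with no model for the answers or the skipping.

\section{Conclusion}

A single preprocessing step can give every downstream method its oracle distribution with far fewer than $\sqrt N$ observed covariates per subject. It must use the outcomes, and near the threshold $N^{1/s}$ it must give up some subjects. Our results determine exponents. They do not settle the behavior exactly at the threshold, or optimality when $s<d/2$ or $\kappa>d/(4s+2d)$. The constants in the procedure are large, and we make no claim about its performance at practical sample sizes.

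\appendix
\section{Proofs}

\subsection{Outcome-blind preprocessing}

\begin{proof}[Proof of Proposition \ref{p:blind}]
By Chernoff's bound, with probability $1-o(1)$ no subject has more than $\bar m=\lceil2N^\gamma\rceil$ observed entries. On this event, condition on the covariates, the treatments and the method's randomization. The estimates $\tilde U_i$ are now fixed. The retained outcomes are independent Gaussians with variances at least $1+1/(1+\bar m)$. Hence $\sum_i(Y_i-\tilde U_{i1}-\tau T_i)^2$ stochastically dominates $(1+1/(1+\bar m))\chi_n^2$. Under $P^n$ this statistic is $\chi_n^2$. Since $n/\bar m\gg\sqrt n$, Chebyshev's inequality separates the two laws.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

Definition \eqref{e:gamma} gives $\gamma_\kappa\ge2\beta+\kappa$. Our choices therefore imply $K\ge s$ and
\begin{equation}\label{e:par}
\frac{\sigma^2}{h^2}\lesssim N^{-\kappa-8\delta},\quad N\sigma^4h^{2s-4}\lesssim N^{-16\delta},\quad h^{-d}\lesssim N^{1-\kappa}\lesssim n_0,\quad \ell^K\lesssim N^{-4}.
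\end{equation}

Choose $R\asymp\sqrt{\log N}$ with $\prob(|(U,Y)|>R-2)\le N^{-4}$. We condition every subject on $|(U,Y)|\le R$. This changes the laws of the data and of the oracle sample by at most $N^{-3}$. Note that $e^{CR}\lesssim1$ for every constant $C$.

Fix a block assignment satisfying Lemma \ref{l:score}, and put $\Psi=\Psi_1$ on $B_R$. Any one-to-one Borel extension gives the map in the theorem. Write $\theta=\Psi(U)$ and $Z=(\theta,Y,T)$. Let $F$ and $g$ be the densities of $Z$ and $Z_1$.

Let $\mathcal G$ be the set of points $(\Psi(u),y,t)$ with $(u,y)\in B_{R-1}$. Its diameter is $\lesssim1$, so it meets $\lesssim\rho^{-d}$ cubes of side $\rho$. By Lemma \ref{l:score} and the inverse function theorem, the image of a unit ball inside $B_R$ contains a ball of radius $N^{-o(1)}$ about the image of its center. Consequently $\prob(Z_1\notin\mathcal G)=O(N^{-4})$, and every ball of radius $O(\ell)$ centered in $\mathcal G$ lies in the image of $B_R$. Call a cube \emph{good} if its side is in $[h,\ell]$ and $p_Q:=\prob(Z_1\in Q)\ge N^{-2}$. Every good cube meets $\mathcal G$.

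\begin{proof}[Proof of Theorem \ref{t:main}]
\emph{Step 1: the helpers suffice.} Let $n_Q$ be the number of helpers of $Q$. By Chernoff's bound, the following hold outside an event of probability $O(N^{-3})$. Every usable cube has $n_Q/2\le n_0p_Q\le2n_Q$, and so is good. Every unusable cube meeting $\mathcal G$ has $n_0p_Q\le2(\log N)^2$.

Condition on the cube containing each pool member, on this event. The helpers are then independent, and those of $Q$ have the law of a subject given $Z_1\in Q$. The number of audited candidates in a usable cube is binomial with mean at most $aNp_Q\lesssim N^{-\delta}n_Q$. It exceeds $n_Q/(K^2+K)$ with probability at most $e^{-cn_Q}$. So the probability that any cube runs out is negligible. Likewise, at most $2aN$ candidates are audited except with negligible probability. The total loss is then below $N^{1-\kappa}/2$, and at least $n$ rows are kept.

\emph{Step 2: the kept rows are independent.} By Step 1 we may, at negligible cost, extend the candidates and each list of helpers to infinite independent sequences. No helper is reused, so the pairs (row, decision) are then independent and identically distributed. By \eqref{e:keep}, a row at $x$ is kept with probability $(1-a/2)(1+\Delta(x))$, where $\Delta(x)$ is the mean of $\hat\Delta(x)$ after clipping at $\pm a/(2-a)$. The kept rows are therefore independent, with density proportional to $\tilde g=g(1+\Delta)$. Since $\sigma^2/h^2=o(a)$, Lemma \ref{l:audit} shows that clipping changes the mean negligibly.

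\emph{Step 3: their density is close to $F$.} Let $\mathcal G'=\{x\in\mathcal G:F(x)\ge N^{-3}\}$. By Lemma \ref{l:dens}, both $F$ and $\tilde g$ have mass $\lesssim N^{-3}$ outside $\mathcal G'$, and $F\le2g$ on $\mathcal G'$. Let $\rho(x)$ be the side of the smallest usable cube containing $x$, with $\rho(x)=1$ if there is none. Lemma \ref{l:audit}, or Lemma \ref{l:dens} when $\rho(x)=1$, gives
\[
\tilde g(x)-F(x)\lesssim\{\sigma^2\rho(x)^{s-2}+N^{-3}\}F(x)\qquad(x\in\mathcal G').
\]
For dyadic $\rho\in[h,\ell]$, the set $\{x\in\mathcal G':\rho(x)>\rho\}$ is covered by unusable cubes of side $\rho$. Its $F$-mass is thus $\lesssim\rho^{-d}N^{\kappa-1}$. Summing over the $O(\log N)$ scales,
\[
N\int(\sqrt{\tilde g}-\sqrt F)^2\lesssim N\sigma^4\big\{h^{2s-4}+N^{\kappa-1}(h^{2s-4-d}+\ell^{-d})\big\}+N^{-2}\lesssim N^{-16\delta}.
\]
The last step uses \eqref{e:par} and $d\delta\le\kappa$. Normalizing $\tilde g$ at most doubles $\|\sqrt{\tilde g}-\sqrt F\|_2$. Squared Hellinger distance is subadditive over products, so the total variation distance for $n$ rows is $\lesssim N^{-8\delta}$.
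\end{proof}

\begin{lemma}[Block Scores]\label{l:score}
Fix $C\ge1$. With probability $1-o(1)$ over the block assignment, the following hold on $B_{CR}$ for every block $b$.
\begin{enumerate}
\item[(a)] $|u-u'|\lesssim|\Psi_b(u)-\Psi_b(u')|$, and $\Psi_b$, $\Psi_b^{-1}$ and their derivatives of each fixed order are $\lesssim1$.
\item[(b)] For each multi-index $e$, let $M_{b,e}(\theta)=\expect[(S_b-\theta)^e\mid\theta]$, computed without jitter. This function and its derivatives of each fixed order are $\lesssim N^{-\gamma|e|/2}$.
\end{enumerate}
In particular, given $U$, the event $\mathcal E=\{\max_b|S_b-\theta|\le2\sigma\}$ fails with negligible probability.
\end{lemma}

\begin{proof}
Over the random assignment, $\Psi_b-\bar\Psi$ is an average of $p$ independent centered functions. Its squared Sobolev norm of order $l$ therefore has mean $\lesssim1/p$. By Markov's inequality, with probability $1-O(1/\log N)$ it is at most $2^l\log N$ times its mean for all $b$ and $l$. Sobolev embedding gives $\|\Psi_b-\bar\Psi\|_{C^l}\lesssim p^{-1/2}\le N^{-\gamma/2}$. With Assumptions \ref{a:x} and \ref{a:w}, this proves (a).

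Given $U=u$, the first cumulant of $S_b-\theta$ is $\Psi_b(u)-\Psi_1(u)$, which we have just bounded. Each cumulant of $X_j$ is a polynomial without constant term in the moments $\pi\mu_{jk}(u)$. Cumulants add over independent summands. Those of $S_b$ of order $k\ge2$ are thus $\lesssim p\pi/m^k\le N^{-\gamma k/2}$, as are their derivatives. Writing moments in terms of cumulants and using (a) proves (b). The last claim is Markov's inequality with high moments, since the jitter has norm at most $\sigma$.
\end{proof}

\begin{lemma}[Density of the Noisy Score]\label{l:dens}
On a ball of radius $O(\ell)$ about $x\in\mathcal G$, we have $F/F(x)-1\lesssim\ell$, $\|F\|_{C^s}\lesssim F(x)$, and
\[
g=F+\sigma^2D+O(N^{-10})\quad\text{with}\quad\|D\|_{C^{s-2}}\lesssim F(x).
\]
\end{lemma}

\begin{proof}
The change of variables formula, Assumption \ref{a:f} and Lemma \ref{l:score}(a) give $\|\log F\|_{C^s}\lesssim1$ on the ball. This yields the first two claims. Also $f\lesssim1$ on $B_R$, because $f$ integrates to one and $\nabla\log f\lesssim1$ on $B_{R+1}$. Hence $\int F(\theta,y,t)\,d\theta\lesssim1$.

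Let $\xi$ be $S_1-\theta$ without jitter. Then
\[
g(z,y,t)=\int F(\theta,y,t)\,\expect[J_\sigma(z-\theta-\xi)\mid\theta]\,d\theta .
\]
Expand $J_\sigma$ in $\xi$ to order $k$. By Lemma \ref{l:score}(b), the remainder contributes $\lesssim\sigma^{-r}N^{-\delta(k+1)}$, which is $O(N^{-10})$ for large fixed $k$. The linear term vanishes because $\expect[\xi\mid\theta]=0$. With convolution in the first $r$ coordinates,
\[
g-F=(J_\sigma*F-F)+\sum_{2\le|e|\le k}\frac{(-1)^{|e|}}{e!}(\partial^eJ_\sigma)*(FM_{1,e})+O(N^{-10}).
\]
By symmetry of $J$, the first term is $\int\!\int_0^1(1-\lambda)\nabla^2F(\cdot-\lambda v)[v,v]\,d\lambda\,J_\sigma(v)\,dv$. Its $C^{s-2}$ norm is $\lesssim\sigma^2F(x)$. In each other term, move two derivatives from $J_\sigma$ to $FM_{1,e}$. The remaining kernel has $L^1$ norm $O(\sigma^{2-|e|})$, and $\|FM_{1,e}\|_{C^s}\lesssim\sigma^{|e|}F(x)$. These terms obey the same bound.
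\end{proof}

\begin{lemma}[Audit]\label{l:audit}
Let $Q$ be a good cube of side $\rho$ and let $x\in Q$. Suppose the helpers are independent draws of a subject given $Z_1\in Q$. Outside an event of negligible probability, which also contributes negligibly to their means, $\hat\Theta_b=O(\sigma)$ and $\hat\Delta(x)=O(\sigma^2/\rho^2)$. Moreover:
\begin{enumerate}
\item[(a)] If $\tilde S_b$ is formed from an independent, unconditioned subject, then $\expect[\tilde S_b\mid Z]=\theta+O(\rho N^{-3})$ for $Z\in Q$ and $1\le b\le K$.
\item[(b)] $g(x)\{1+\expect\hat\Delta(x)\}-F(x)\lesssim(\sigma^2\rho^{s-2}+N^{-3})F(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Size.} Write $\expect_Q$ for expectation over a helper. Since $p_Q\ge N^{-2}$, a helper violates $\mathcal E$ with negligible probability. Every statistic in the audit has second moment bounded by a fixed power of $N$. By Cauchy--Schwarz, violations of $\mathcal E$ contribute negligibly to all expectations below.

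Suppose all helpers satisfy $\mathcal E$. Then each $\Inv$ is $O(1)$, so $\hat\Theta_b$ and $\tilde S_b-S_0$ are $O(\sigma)$. Since $\nabla^lk_x=O(\rho^{-l})$, the terms of $\mathcal Tk_x$ with $l\ge2$ are $O(\sigma^2/\rho^2)$. Since $\tilde S_1=S_1$, the terms with $l\le1$ differ from $k_x(Z_1)$ by a second-order Taylor remainder. Hence $\hat\Delta(x)=O(\sigma^2/\rho^2)$.

\emph{Removing the conditioning.} The support of $\psi$ is at distance at least $\rho/4\gg\sigma$ from the boundary of $Q$. Suppose a statistic $W$ vanishes unless $Z_0$ or $Z_1$ lies in that support. On $\mathcal E$, $W\ne0$ forces both $Z_1\in Q$ and $Z\in Q$. Thus, up to a negligible error,
\begin{equation}\label{e:uncond}
\expect_QW=\expect[W1\{Z\in Q\}]/p_Q .
\end{equation}
On the right side, the block scores are independent given $Z$.

\emph{The inverses.} Lemma \ref{l:dens} gives $F(x)\ge N^{-2}/2$ and $p_Q/(|Q|F(x))-1\lesssim\ell$. Let $H$ be either $\psi(Z_0)\phi(Z_b)^\top$ or $k_x(Z_1)$. Replacing the scores by $\theta$ changes $H$ by $O(\sigma/\rho)=O(\ell)$ on $\mathcal E$. By \eqref{e:uncond} and $|Q|^{-1}\int\psi\phi^\top=I$, we get $\|\expect_QH-I\|\lesssim\ell$. Independence of the helpers and \eqref{e:par} now give
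\begin{equation}\label{e:inv}
\expect\Inv(H)=\sum_{l=0}^K(I-\expect_QH)^l=(\expect_QH)^{-1}+O(N^{-3}).
\end{equation}

\emph{Proof of (a).} The case $b=1$ is the definition of $\theta$. Let $b\ge2$, and let $\theta_Q$ be the first $r$ coordinates of the center of $Q$. For a polynomial $q$ on $\R^r$ of degree at most $K$,
\[
\expect[q(S_b)\mid\theta]=q(\theta)+\sum_{1\le|e|\le K}\partial^eq(\theta)M_{b,e}(\theta)/e!.
\]
Map $q$ to the degree-$K$ Taylor polynomial of this function at $\theta_Q$. By Lemma \ref{l:score}(b), this linear map has matrix $I+o(1)$ in the unscaled basis $(\theta-\theta_Q)^e$. There is therefore an $\R^r$-valued polynomial $q_b$ with bounded coefficients such that $\expect[S_b+q_b(S_b)\mid\theta]-\theta$ vanishes through order $K$ at $\theta_Q$. Its derivatives of order $K+1$ are $\lesssim1$, so on $Q$
\begin{equation}\label{e:cal}
\expect[S_b+q_b(S_b)\mid\theta]-\theta\lesssim\rho^{K+1}\lesssim\rho N^{-4}.
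\end{equation}
Write $q_b(S_b)=\Theta_b^\top\phi(Z_b)$. Given $Z$, the score $S_0$ is independent of $(S_1,S_b)$, and $S_1$ has mean $\theta$. So \eqref{e:uncond} and \eqref{e:cal} give
\[
\expect_Q[\psi(Z_0)(S_1-S_b)^\top]=\expect_Q[\psi(Z_0)\phi(Z_b)^\top]\,\Theta_b+O(\rho N^{-3}).
\]
The left side is $O(\sigma)$. By \eqref{e:inv}, $\expect\hat\Theta_b=\Theta_b+O(\rho N^{-3})$. Together with \eqref{e:cal}, this proves (a).

\emph{Proof of (b).} Apply \eqref{e:uncond} to the helper of step 2. Given $(Z,S_0)$, the variables $\tilde S_1,\dots,\tilde S_K$ are independent, since they use different blocks and different calibration helpers. Each term of $\mathcal Tk_x$ is multilinear in the $\tilde S_b-S_0$. For $Z\in Q$ and $|S_0-\theta|\le2\sigma$, part (a) therefore gives
\begin{equation}\label{e:taylor}
\expect[\mathcal Tk_x\mid Z,S_0]=\sum_{l=0}^K\frac{\nabla^lk_x(Z_0)[(\theta-S_0)^{\otimes l}]}{l!}+O(N^{-3})=k_x(Z)+O(N^{-3}).
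\end{equation}
The last equality holds because the Taylor remainder is $O((\sigma/\rho)^{K+1})$.

Define $\Pi G(x)=|Q|^{-1}\int k_xG$. We have shown that
\[
\expect[\mathcal Tk_x-k_x(Z_1)]=\frac{|Q|}{p_Q}\Pi(F-g)(x)+O(N^{-3}),\qquad \expect_Qk_x(Z_1)=\frac{|Q|}{p_Q}\Pi g(x).
\]
By \eqref{e:inv}, $\expect\hat\Delta(x)=\Pi(F-g)(x)/\Pi g(x)+O(N^{-3})$. Hence, at $x$,
\[
g(1+\expect\hat\Delta)-F=(\Pi-I)(F-g)+\Big(\frac g{\Pi g}-1\Big)\Pi(F-g)+O(N^{-3}F).
\]
The operator $\Pi$ is bounded on $L^\infty(Q)$ and fixes polynomials of degree at most $K$. Apply Lemma \ref{l:dens} and Taylor's theorem, absorbing the $O(N^{-10})$ remainder into the last term. The first term is $\lesssim\sigma^2\rho^{s-2}F$. In the second, $g/\Pi g-1\lesssim\rho^s+\sigma^2\rho^{s-2}$ and $\Pi(F-g)\lesssim\sigma^2F$. This proves (b).
\end{proof}

\subsection{Proof of Theorem \ref{t:ef}}

Keep the truncation above. Set aside two pilot groups of $n_1=\lfloor N^{1-\kappa}/4\rfloor$ subjects each. The preceding proof leaves this part of the deletion budget unused. Put $\nu=N^{-(\gamma-\kappa)/2}$ and $B=B_{4L^{3/2}R}\subset\R^r$. Since $\gamma-\kappa\ge2\beta+10\delta$ and $p\le N$,
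\begin{equation}\label{e:nu}
\nu\le N^{-(d+15)\delta},\qquad \{\pi\min(n_1,p)\}^{-1}\lesssim\nu^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:ef}]
Obtain weights from the first pilot group by Lemma \ref{l:w}. Obtain $\hat\Lambda$ and $\mathcal D$ from the second by Lemma \ref{l:lin}. Prune the other subjects. Replace each kept score $S_1$ by the solution $\tilde U\in\mathcal D$ of $\hat\Lambda(\tilde U)=S_1$, or by zero if there is no unique solution.

Condition on the pilot groups and the block assignment, on the event that the lemmas hold. By Theorem \ref{t:main}, at a cost of $N^{-\delta}$ we may suppose that the kept rows are independent copies of $(\Psi_1(U),Y,T)$. By Lemmas \ref{l:score}(a) and \ref{l:lin}, the map $\hat\Psi=\hat\Lambda\circ A$ is one-to-one on $B$, and its inverse has Lipschitz constant $\lesssim1$. Also $\hat\Psi(B_{R+1})\supset\Psi_1(B_R)$. Thus $\tilde U=A\,\Xi(U)$ with $\Xi=\hat\Psi^{-1}\circ\Psi_1$.

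Since $\nabla\Xi(u)=\nabla\hat\Psi(\Xi(u))^{-1}\nabla\Psi_1(u)$, both $\Xi(u)-u$ and $\nabla\Xi(u)-I$ are $\lesssim N^{-1/2-2\delta}$ on $B_R$. Because $\nabla\log f\lesssim1$, the densities of $(\Xi(U),Y,T)$ and $(U,Y,T)$ have relative difference $\lesssim N^{-1/2-2\delta}$ on $B_{R-1}$. Both have mass $O(N^{-4})$ elsewhere. Their squared Hellinger distance is $\lesssim N^{-1-4\delta}$, so their $n$-fold products are within $o(N^{-\delta})$ in total variation.
\end{proof}

\begin{lemma}[Weights from Matrix Completion]\label{l:w}
The first pilot group yields weights that satisfy Assumption \ref{a:w} with probability $1-o(1)$.
\end{lemma}

\begin{proof}
We use a constrained form of exponential family matrix completion \cite{grg,lafond}. Let $\hat\Phi$ minimize $\sum_{i,j}\{G_j(\Phi_{ij})-X_{ij}\Phi_{ij}/\pi\}$ subject to $\|\Phi\|_{\max}\le LR$ and $\|\Phi\|_\star\le LR\sqrt{rn_1p}$. The true matrix $\Phi^0=(U_i^\top V_j)$ is feasible.

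Given the confounders, the entries $E_{ij}=X_{ij}/\pi-G_j'(\Phi^0_{ij})$ are independent and centered. For such matrices, \cite[Theorem I]{tropp} gives
\[
\expect\|E\|^2\le C(\log N)^2\Big\{\max_i\sum_j\expect E_{ij}^2+\max_j\sum_i\expect E_{ij}^2+\expect\max_{i,j}E_{ij}^2\Big\}.
\]
By Assumption \ref{a:x}, this is $\lesssim(n_1+p)/\pi+\pi^{-2}$. So $\|E\|\lesssim\nu\sqrt{n_1p}$ with probability $1-o(1)$. On the feasible set $1/G_j''\lesssim1$. Comparing the objective at $\hat\Phi$ and $\Phi^0$ gives
\[
\|\hat\Phi-\Phi^0\|_F^2\lesssim\|E\|\,\|\hat\Phi-\Phi^0\|_\star\lesssim\nu n_1p .
\]
The density $f$ is bounded below on $B_1$, so $\expect UU^\top\succeq cI$. With probability $1-o(1)$, the $r$th singular value of $\Phi^0$ is therefore at least $c'\sqrt{n_1p}$.

Let $\hat V$ be $\sqrt p$ times the leading $r$ right singular vectors of $\hat\Phi$. By Wedin's theorem, $\|\hat V-VO\|_F^2/p\lesssim\nu$, where $O$ is $(V^\top V/p)^{-1/2}$ times an orthogonal matrix. The rows of $VO$ lie in $B_{L^{3/2}}$. Let $w_j$ be the projection of the $j$th row of $\hat V$ onto this ball, which does not increase the error. By Cauchy--Schwarz, for $|u|=O(\sqrt{\log N})$,
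\[
O^{-\top}\nabla\bar\Psi(u)-\frac1p\sum_jG_j''(u^\top V_j)V_jV_j^\top\lesssim\sqrt\nu .
\]
The subtracted matrix is at least $N^{-o(1)}I$. Integrating along the segment from $u$ to $u'$ gives Assumption \ref{a:w}.
\end{proof}

\begin{lemma}[Linearization]\label{l:lin}
The second pilot group yields a map $\hat\Lambda$ and a set $\mathcal D$ with the following property. With probability $1-o(1)$ there is a nonsingular $A$ such that $AB_{R+1}\subset\mathcal D\subset AB$, and $\hat\Lambda\circ A-\Psi_1$ and its gradient are at most $N^{-1/2-2\delta}$ on $B$.
\end{lemma}

\begin{proof}
We use the audit with block $*$ in place of block $1$. Lemmas \ref{l:score}--\ref{l:audit} then apply with $\theta=\Psi_*(U)$, and the covariates in block $1$ are left untouched. Let $Q$ be the cube of side $\ell$ that contains the most pilot values of $Z_*$. With probability $1-o(1)$ it is good and has at least $N^{-o(1)}n_1\ell^d$ helpers. Condition on the cube memberships. Divide these helpers into batches $0,\dots,K$. Each batch supports $n_2\ge N^{1-\kappa-d\delta-o(1)}$ independent runs of steps 1 and 2 of the audit.

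\emph{Step 1: local parameters determine the loadings.} For $j$ in block $1$, let $\mu_j(\theta)=G_j'(V_j^\top\Psi_*^{-1}(\theta))$ and $\vartheta_j=(\mu_j(\theta_Q),\nabla\mu_j(\theta_Q))$. Put $A=\nabla\Psi_*(\Psi_*^{-1}(\theta_Q))$, so that $\|A\|,\|A^{-1}\|\lesssim1$. The chain rule gives $A^{-\top}V_j=\mathcal V_j(\vartheta_j)$ for the known function
\[
\mathcal V_j(\mu,z)=z/G_j''\big((G_j')^{-1}(\mu)\big).
\]
Thus, with $\Gamma_j(\vartheta,v)=G_j'(\mathcal V_j(\vartheta)^\top v)$,
\[
\Psi_1(u)=\frac{K+2}p\sum_{j\in\text{block }1}w_j\Gamma_j(\vartheta_j,Au).
\]
By Assumption \ref{a:ef}, the derivatives of $\mathcal V_j$ and $\Gamma_j$ of each fixed order are $\lesssim1$ when $|\vartheta-\vartheta_j|\le N^{-\delta}$ and $v\in AB$.

\emph{Step 2: estimating the local parameters.} Within a batch, index by $i$ the helpers used in step 2 of the audit. Let $\psi_i$ be the value of $\psi(Z_0)$ and $Z^{(i)}$ the value of $Z$. Put
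\[
\hat H=\frac1{n_2}\sum_i\psi_i(\mathcal T\phi)_i^\top,\qquad H=\frac1{n_2}\sum_i\psi_i\phi(Z^{(i)})^\top .
\]
The summands of $\hat H-H$ are independent and are $O(\sigma/\ell)$ when $\mathcal E$ holds for all helpers. By \eqref{e:uncond} and the argument for \eqref{e:taylor}, their means are $O(N^{-3})$. So with probability $1-o(1)$, we have $\hat H=I+o(1)$ and $\hat H-H\lesssim\sigma/(\ell\sqrt{n_2})+N^{-3}$.

Let $\hat\vartheta_j$ be the value and $\theta$-gradient, at the center of $Q$, of the polynomial
\[
\phi(\cdot)^\top\hat H^{-1}\frac1{n_2\pi}\sum_i\psi_iX_{ij}.
\]
Condition on everything about these helpers except their block $1$ entries. On $Q$ we have $\mu_j=\phi^\top c_j+O(N^{-3})$, where $\phi^\top c_j$ is the Taylor polynomial and $c_j\lesssim1$. The estimated coefficient vector therefore has mean $\hat H^{-1}Hc_j+O(N^{-3})$. Taking a gradient costs a factor $1/\ell$. By \eqref{e:nu}, the bias of $\hat\vartheta_j$ is
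\[
\lesssim\sigma\ell^{-2}n_2^{-1/2}+N^{-3}/\ell\lesssim N^{-1/2}\nu N^{(3+d/2)\delta}\le N^{-1/2-12\delta}.
\]
The estimates are independent across $j$ and across batches. Since $n_2\pi\ge1$, Rosenthal's inequality shows that their centered moments of each order $k\ge2$ are $\lesssim\zeta^k$, where $\zeta=\ell^{-1}(n_2\pi)^{-1/2}$. By \eqref{e:nu} and $\pi p\ge N^\gamma$,
\[
\zeta\lesssim N^{-14\delta},\qquad \zeta/\sqrt p\lesssim N^{-1/2-14\delta}.
\]

\emph{Step 3: averaging over covariates.} Write $\hat\vartheta_j^{\,b}$ for the estimate from batch $b$, and define
\[
\hat\Lambda(v)=\frac{K+2}p\sum_{j\in\text{block }1}w_j\sum_{l=0}^K\frac1{l!}\nabla_\vartheta^l\Gamma_j(\hat\vartheta_j^0,v)[\hat\vartheta_j^1-\hat\vartheta_j^0,\dots,\hat\vartheta_j^l-\hat\vartheta_j^0].
\]
A union bound gives $\max_j|\hat\vartheta_j^0-\vartheta_j|\le N^{-\delta}$ with probability $1-o(1)$. Condition also on batch $0$. For $u\in B$, multilinearity and Taylor's theorem show that $\hat\Lambda(Au)-\Psi_1(u)$ has mean $\lesssim N^{-1/2-12\delta}+N^{-\delta(K+1)}$. By independence across $j$, its standard deviation is $\lesssim\zeta/\sqrt p$. The same bounds hold for its derivatives of each fixed order in $u$. Integrating over $B$, and applying Markov's inequality and Sobolev embedding, gives the claimed uniform bound.

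Finally, let $\mathcal D=\{v:\max_{j\in\text{block }1}|\mathcal V_j(\hat\vartheta_j^0)^\top v|\le2LR\}$. We have $A^\top\mathcal V_j(\hat\vartheta_j^0)=V_j+o(1)$ uniformly in $j$. By Chebyshev's inequality, the average of $V_jV_j^\top$ over block $1$ is at least $I/(2L)$ with probability $1-o(1)$. At $v=Au$, the maximum defining $\mathcal D$ thus lies between $|u|/(2\sqrt L)$ and $(L+o(1))|u|$. This proves both inclusions.
\end{proof}

\subsection{Proof of Theorem \ref{t:lower}}

As in Proposition \ref{p:blind}, with probability $1-o(1)$ every subject has at most $\bar m=\lceil2N^\gamma\rceil$ observed entries. A Gaussian sample mean is sufficient. Up to an error $o(1)$, the data can therefore be simulated from $(W,U_2,\dots,U_r,Y,T)$, where $W=U_1+\mathcal N(0,\varsigma^2)$ and $\varsigma^2=1/\bar m$. We give these variables to the method. Throughout, $(U,Y)$ is standard Gaussian in $\R^d$.

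\begin{proof}[Proof of (a)]
Let $\omega=(\log N)/\varsigma$, and define $P_\pm$ by
\[
\prob(T=1\mid U,Y)=\tfrac12\pm\tfrac14\omega^{-s}\cos(\omega U_1).
\]
Both satisfy Assumption \ref{a:f}. Given $W$, the variable $U_1$ is Gaussian with variance at least $\varsigma^2/2$. Hence $|\expect[\cos(\omega U_1)\mid W]|\le e^{-(\log N)^2/4}$, and the two laws of the data are negligibly far apart. Under $P_\pm^n$, the statistic $\sum_i(2T_i-1)\cos(\omega U_{i1})$ has variance at most $n$ and mean of order $\pm n\omega^{-s}$. Since $n\omega^{-2s}\to\infty$, we have $\TV(P_+^n,P_-^n)\to1$. The triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of (b)]
Here $\beta=(1-2\kappa)/(2s)$ and $\gamma_\kappa=2\beta+\kappa$. The hypotheses give $2\kappa\le\beta d$ and $\kappa\le1/4$. Increasing $\gamma$ if necessary, we may assume $0<c:=\gamma_\kappa-\gamma<\kappa$. Take powers of two $h\asymp N^{-\beta}$ and $M\asymp N^{2\kappa}$ with $M\le h^{-d}$. Put $\alpha=h^s$ and $\eta=\varsigma^2/h^2\asymp N^{c-\kappa}$. Then
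\begin{equation}\label{e:low}
N\alpha^2\asymp M,\qquad \alpha+N^{-\kappa}+M^{-1/2}=o(\eta),\qquad\eta\to0 .
\end{equation}

\emph{The prior.} Divide $[0,1]^d$ into cells of side $h$, and the cells into $M$ groups of equal size. Fix a $C^\infty$ function supported inside $(-1/2,1/2)^d$, bounded by $1/2$, and equal to its first argument on $[-1/4,1/4]^d$. Let $\varphi$ consist of a rescaled copy on each cell. Draw independent uniform signs $\lambda_1,\dots,\lambda_M$. On group $k$ set
\[
\prob(T=1\mid U,Y)=\tfrac12\{1+\alpha\lambda_k\varphi(U,Y)\},
\]
and set this probability to $1/2$ outside $[0,1]^d$. These laws $P_\lambda$ satisfy Assumption \ref{a:f}.

We also reveal each subject's cell. We give the method a Poisson number of subjects with mean $N_+=N+N^{1-\kappa}$, and ask only for a Poisson number of rows with mean $N_-=N-2N^{1-\kappa}$. A method for the original problem solves this one with additional error $o(1)$. The groups are now independent experiments.

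\emph{Loss of information.} Let $\bar\varphi$ be the conditional mean of $\varphi$ given $(W,U_2,\dots,U_r,Y)$ and the cell. The law of these variables does not depend on $\lambda$. Given them, in group $k$, $T=1$ with probability $(1+\alpha\lambda_k\bar\varphi)/2$. Write $1_k$ for the indicator of group $k$, which has probability $\asymp1/M$. We claim that
\[
\expect[(\varphi-\bar\varphi)^21_k]\asymp\eta/M .
\]
For the upper bound, predict $\varphi$ by substituting $W$ for $U_1$, and use its Lipschitz constant $O(1/h)$. For the lower bound, note that $(W,U_2,\dots,U_r,Y)$ lies in the concentric cube of side $h/4$ with probability bounded below, given the cell. In that case the conditional density of $U_1$ is at least a constant times $1/\varsigma$ on $[W-\varsigma,W+\varsigma]$. There $\varphi$ has slope $1/h$, so its conditional variance is at least a constant times $\eta$.

Define $I_k=N_-\alpha^2\expect[\varphi^21_k]$ and $\bar I_k=N_+\alpha^2\expect[\bar\varphi^21_k]$. By the claim and \eqref{e:low}, both are $\asymp1$, and $I_k-\bar I_k\ge c_1\eta$ for a constant $c_1>0$.

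\emph{Guessing the signs.} From oracle rows, the Bayes guess of $\lambda_k$ is the sign of $\sum(2T_i-1)\operatorname{artanh}(\alpha\varphi_i)$, summed over group $k$. This compound Poisson sum has mean $\lambda_kI_k+O(\alpha^2)$, variance $I_k+O(\alpha^2)$, and jumps of size $O(\alpha)$. By the Berry--Esseen theorem, applied through infinite divisibility, the guess is correct with probability $\mathsf N(\sqrt{I_k})+O(\alpha)$, where $\mathsf N$ is the standard normal distribution function. The same argument with $\bar\varphi$ gives $\mathsf N(\sqrt{\bar I_k})+O(\alpha)$ for the noisy data.

The expected numbers of correct guesses thus differ by at least $c_2M\eta\gg\sqrt M$. Let $t$ be their midpoint. By Hoeffding's inequality, the oracle rule makes more than $t$ correct guesses with probability tending to one. The noisy Bayes rule does so with probability tending to zero. The same is true of every rule based on the noisy data, because the signs are independent given those data and the Bayes rule maximizes each conditional success probability.

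Now apply the oracle rule to the output of the method. This is a rule based on the noisy data. So the event of more than $t$ correct guesses has probability $o(1)$ for the output and $1-o(1)$ for oracle rows, on average over $\lambda$. For some $\lambda$, the total variation distance is therefore $1-o(1)$.
\end{proof}

\end{document}
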